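\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sq}{sq}

\title{Overparameterized Learning at the Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden layer with $m$ neurons and $d$ inputs cannot fit $n$ generic labels unless $m\ge n/d$. We prove that gradient descent from the standard Gaussian initialization fits them as soon as $m\ge Cn/d$, where $C$ depends neither on $n$ and $d$ nor on their ratio. There are no logarithmic factors, and the output is not rescaled. The theorem is nonasymptotic and covers widths up to $d$ and sample sizes from $d\,\mathrm{polylog}\,d$ up to order $d^2$. It applies to the usual smooth activations, to bounded labels chosen independently of the inputs, and to a broad class of non-Gaussian input distributions. At this width we obtain $(i)$ linear convergence to zero loss, $(ii)$ a short optimization path, $(iii)$ a trained network with a controlled Lipschitz constant and $(iv)$ a nearly constant neural tangent kernel. It follows that a $\tanh$ network of any fixed depth and of width $C\sqrt n$ is trained to zero loss by gradient descent on its last hidden layer. The kernel is not uniformly well conditioned on the ball in which training takes place. We show instead that the trajectory is a stable function of the data, and that concentration of measure therefore keeps it away from the degenerate parameters.
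\end{abstract}

\section{Introduction}\label{sec:intro}

How large must a neural network be before gradient descent (GD) can train it? The standard theory has three steps \cite{OS19,LZB22,TG22}. The neural tangent kernel (NTK) \cite{JGH18} is positive definite at initialization. A wide network is nearly linear in its parameters, so the kernel stays positive definite on a ball. The Polyak-{\L}ojasiewicz inequality then holds on that ball, and GD converges before leaving it. Terj\'ek and Gonz\'alez-S\'anchez \cite{TG22} built a general framework from these steps, for networks of sufficiently large width and with the first step as an assumption.

In experiments, GD succeeds once the number of parameters is a constant multiple of the number of samples. Oymak and Soltanolkotabi \cite{OS20} proved convergence for a shallow network with $md\gtrsim n^2$ weights in the range $d\le n\le cd^2$, and left open whether $md\gtrsim n$ suffices. Montanari and Zhong \cite[Question Q2]{MZ22} ask the same question. Sharper estimates in the three steps cannot settle it. When $md$ is of order $n$, the ball in which training takes place contains parameters at which the kernel is almost singular (Remark~\ref{rem:ball}).

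We answer the question affirmatively for labels chosen independently of the inputs, which is the setting of the random-label experiments of \cite{Zhang17}. One constant works for all $n$ between $d\,\mathrm{polylog}\,d$ and $cd^2$. Over this range the minimal width, the condition number of the kernel and the number of iterations all diverge, so the problem cannot be reduced to a limit with fixed width and fixed $n/d$. The inputs need not be Gaussian or isotropic, and this lets us apply the result inside a deep network.

Subsection~\ref{sec:contrib} lists our contributions, and Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:stab} contains a deterministic stability theorem for linearized GD. In Section~\ref{sec:main} we state the learning problem, the convergence theorem and its consequence for multilayer perceptrons. Sections~\ref{sec:related} and~\ref{sec:limits} discuss related work and limitations. Complete proofs are in the appendices.

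\subsection{Contributions}\label{sec:contrib}
\begin{itemize}
\item Global convergence of GD at width $Cn/d$, which is optimal up to the constant, with no assumption on the NTK.
\item Implicit regularization and lazy training at this width, with a learning rate that does not depend on the width.
\item Convergence for deep networks with $O(n)$ parameters in total, trained in the last hidden layer from the standard initialization.
\item Two tools of independent interest: a stability theorem for GD with a drifting, badly conditioned Jacobian, and a multiscale isoperimetric coupling that bounds data-dependent Jacobians without logarithmic loss.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. We set $\|X\|_{2\to q}=\sup_{\|v\|\le1}\|Xv\|_q$. The rows of $X$ indexed by $T$ form the matrix $X_T$. The pseudoinverse of $J$ is $J^+$, the entrywise product is $\odot$, and $\one$ is the all-ones vector. Scalar functions act entrywise.

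\begin{definition}[Regular distribution]
A distribution $\nu$ on $\R^d$ is \emph{$K$-regular} if it is the image of a standard Gaussian measure under a $K$-Lipschitz map, it is invariant under $x\mapsto-x$, and its covariance is at least $I/K$.
\end{definition}

Examples are centered Gaussians with well conditioned covariance, the uniform distribution on $[-1,1]^d$, and the hidden representations of random $\tanh$ networks (Appendix~\ref{app:mlp}). The uniform distribution on the sphere of radius $\sqrt d$ is covered too. It is within total variation $e^{-cd}$ of the projection of $\mathcal N(0,4I)$ onto the ball of that radius.

Products of regular distributions inherit Gaussian concentration and isoperimetry. We use these facts, net arguments and Dudley's bound freely \cite{Ver18}. We also need three published results.

\paragraph{Pisier's inequality \cite[Theorem 2.2]{Pis86}.} Let $Y$ be a Lipschitz map from a Euclidean space to a finite dimensional normed space, and let $g,g'$ be independent standard Gaussian vectors. For $q\ge1$,
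\begin{equation}\label{eq:pisier}
\E\|Y(g)-\E Y(g)\|^q\le(\pi/2)^q\,\E\|\partial Y(g)g'\|^q .
\end{equation}

\paragraph{Chaining \cite[Theorem 3.5 and (4)]{Dir15}.} Let $(Y_s)$ be a process on a metric space with metric $\rho$, diameter $D$ and covering numbers $\mathcal N(\cdot)$. Suppose that $\Prob(|Y_s-Y_{s'}|\ge(a\sqrt u+bu)\rho(s,s'))\le2e^{-u}$ for all $u\ge0$. Then for $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:chain}
\sup_s|Y_s-Y_{s_0}|\le C\int_0^D\Big(a\sqrt{u+\log\mathcal N(t)}+b\,(u+\log\mathcal N(t))\Big)dt .
\end{equation}

\paragraph{Gram matrices \cite[Theorem 3.3]{ALPT11}.} Let $Y_1,\dots,Y_n\in\R^p$, $n\le p$, be independent and centered, with $\|\langle Y_i,v\rangle\|_{\psi_1}\le K$ for all unit $v$. Then
\begin{equation}\label{eq:alpt}
\big\|(\langle Y_i,Y_j\rangle/p)_{i,j}-I\big\|\le C_K\sqrt{n/p}\,\log(ep/n)+1/4,
\end{equation}
except with probability $Ce^{-c\sqrt n}+2\Prob(\max_i|\|Y_i\|^2/p-1|\ge1/4)$.

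\section{Stability of Composite Optimization}\label{sec:stab}

Differentiating GD for a nonlinear least squares problem with respect to its data gives a recursion of the form
\begin{equation}\label{eq:lin}
e_{k+1}=e_k-\eta J_k^\top(J_ke_k-\beta_k)+f_k .
\end{equation}
Here $J_k$ is the Jacobian of the model, $\beta_k$ is a perturbation of the targets and $f_k$ collects the curvature terms. The following theorem, proved in Appendix~\ref{app:stab}, describes \eqref{eq:lin} over one window of time.

\begin{theorem}\label{thm:stab}
Let $\sigma,\theta\in(0,1]$, $\eta>0$, $\varrho,E\ge0$, $S\in\mathbb N$ and $t=\eta S$. Let $J_0,\dots,J_{S-1}$ and $\hat J_0,\dots,\hat J_S$ be $n\times p$ matrices such that
\begin{itemize}
\item $\eta\|J_k\|^2\le1$ and $\|J_k-\hat J_k\|\le\theta$,
\item $\|\hat J_k^\top u\|\ge\sigma\|u\|$ for all $u\in\R^n$, and
\item $\sum_{k<S}\|\hat J_{k+1}^+(\hat J_{k+1}-\hat J_k)\|\le\theta$.
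\end{itemize}
Let $e_k$ satisfy \eqref{eq:lin}, where $\|\beta_k-\beta\|\le\varrho$, $\sum_{k<S}\|f_k\|\le\varrho$ and $\|\beta\|,\|e_k\|\le E$. Let $D_k$ be the distance from $e_k$ to $\{e:\hat J_ke=\beta\}$. There is $C_\sigma$, depending only on $\sigma$, such that with $\mathcal E=C_\sigma(1+t)(\varrho+\theta E)$,
\[
D_k\le D_0+\mathcal E\quad\text{and}\quad\|e_k-e_0\|\le2D_0+\mathcal E\qquad(0\le k\le S).
\]
If $t\ge1$, then also $D_S\le D_0/(\sigma\sqrt t)+\mathcal E$.
\end{theorem}

The Jacobian may drift in two ways. One part of the drift is small in operator norm but otherwise arbitrary. The other may be large, provided that its total variation is small relative to the Jacobian. The condition number does not enter the conclusion.

\section{Overparameterized Learning}\label{sec:main}

\subsection{The Learning Problem}

Let $m$ be even, and let $a\in\{\pm1\}^m$ equal $1$ on the first half of its coordinates and $-1$ on the second. For $W\in\R^{m\times d}$ with rows $w_j$, define
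\[
N(x,W)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\phi\Big(\frac{\langle w_j,x\rangle}{\sqrt d}\Big).
\]
This is the model of \cite{OS20}, written for inputs with norm of order $\sqrt d$. Fix labels $y\in[-1,1]^n$. Draw the rows $x_1,\dots,x_n$ of $X$ independently from $\nu$, and independently draw $W_0$ with i.i.d.\ $\mathcal N(0,1)$ entries. Let $F(W)=(N(x_i,W))_{i\le n}$, and let $J(W)$ be the Jacobian of $F$. GD on $\frac12\|F(W)-y\|^2$ is
\[
W_{k+1}=W_k-\eta J(W_k)^\top r_k,\qquad r_k=F(W_k)-y,
\]
and the NTK at step $k$ is $\Theta_k=J(W_k)J(W_k)^\top$.

\begin{assumption}\label{ass}
The distribution $\nu$ is $K$-regular. The activation $\phi$ is $C^4$, and its first four derivatives are bounded by $K$. With $\tau^2=\E\|x\|^2/d$ and $z\sim\mathcal N(0,\tau^2)$, we have $|\E\phi'(z)|\ge1/K$ and $\Var\phi'(z)\ge1/K$. In addition, one of the following holds.
\begin{itemize}
\item[(a)] $\phi'$ is even.
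\item[(b)] $|\E\phi''(z)|\ge1/K$, and either $\nu$ is rotation invariant or the labels are balanced, meaning that $-y$ is a permutation of $y$.
\end{itemize}
\end{assumption}

Case (a) contains $\tanh$, erf and the sigmoid. Case (b) contains Softplus, GELU, SiLU and Mish. Indeed, their even parts increase on $[0,\infty)$, so $\tau^4\E\phi''(z)=\mathrm{Cov}(z^2,\phi(z))>0$. For Gaussian or spherical inputs, all these activations are thus covered with arbitrary $y\in[-1,1]^n$.

\subsection{Convergence at the Optimal Width}

\begin{theorem}[Convergence of GD at width $Cn/d$]\label{thm:main}
There are an absolute constant $A$ and constants $C_0,C,c>0$ depending only on $K$ with the following property. Suppose that Assumption~\ref{ass} holds, that $d\ge C_0$, and that
\[
n\ge d\log^Ad,\qquad C_0\frac nd\le m\le d,\qquad\frac1n\le\eta\le c\,\frac dn .
\]
Then the following hold with probability at least $1-e^{-c\log^2d}$.
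\begin{itemize}
\item[(i)] For all $k\ge0$, $\|r_k\|^2\le(1-c\eta)^k\|r_0\|^2\le Cn(1-c\eta)^k$.
\item[(ii)] $\sum_k\|W_{k+1}-W_k\|_F\le C\sqrt n$, and $W_k$ converges to a matrix $W_*$ with $F(W_*)=y$.
\item[(iii)] The Lipschitz constant of $N(\cdot,W_*)$ is at most $C\log^4(md/n)$.
\item[(iv)] For all $k\ge0$, $\lambda_{\min}(\Theta_k)\ge c$ and $\|\Theta_0^{-1/2}\Theta_k\Theta_0^{-1/2}-I\|\le C(n/md)^{1/6}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
We run an induction over time with two alternating steps. The first is deterministic. Suppose that the weight increments and the residuals so far satisfy a list of norm bounds that are typical of random objects. Then the kernel is positive definite and the loss has little negative curvature. By Theorem~\ref{thm:stab}, the next iterate is a Lipschitz function of $(X,W_0,y)$, and the Lipschitz constants of the increments decay geometrically in time.

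The second step is probabilistic. By Pisier's inequality, a Lipschitz function of the data fluctuates no more than a Gaussian vector does, in every norm. The symmetries of the problem control its mean. This yields the norm bounds for the next iterate. The bound on the change of the Jacobian needs a separate argument (Proposition~\ref{prop:R}), since even a logarithmic loss there would break the induction. The full proof is in Appendices~\ref{app:static} and~\ref{app:traj}.
\end{proof}

The width is optimal up to $C_0$. If $md<n$, the image of the smooth map $F$ has measure zero, so almost no $y$ can be fitted by any method. The admissible learning rates and the convergence rate do not depend on $m$, and with the largest learning rate each halving of the loss takes $O(n/d)$ steps. When $md$ is of order $n$, the bound in (iii) is $O(1)$. For random labels this matches, up to a logarithmic factor, the lower bound of Bubeck and Sellke \cite{BS21}, which is of order $\sqrt{n/md}$ in our normalization.

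\begin{remark}[Uniform conditioning fails]\label{rem:ball}
Suppose that $md/n$ is bounded and that $\phi'(t)\to0$ as $t\to-\infty$, as for all the activations named above. Subtract $\sqrt{n/m}\,x_1/\|x_1\|$ from every row of $W_0$. This moves $W_0$ by $\sqrt n$ and lowers every pre-activation of $x_1$ by an amount of order $\sqrt d$. The first diagonal entry of the NTK then tends to zero as $d\to\infty$. So (iv) is a property of the trajectory, and not of the ball given by (ii).
\end{remark}

\subsection{Multilayer Perceptron}

Let $\phi=\tanh$ and $h^0(x)=x\in\R^m$. For $1\le l\le D$, let $h^l(x)=\phi(U^lh^{l-1}(x)/\sqrt m)$, where the $U^l$ are independent $m\times m$ standard Gaussian matrices. The network $N(h^D(x),W)$ has $D+1$ hidden layers and $(D+1)m^2+m$ parameters.

\begin{corollary}[Deep networks of width $C\sqrt n$]\label{cor:deep}
For every $D$ there are $C_0,c>0$ with the following property. Let $m\ge C_0$ and $m\log^Am\le n\le m^2/C_0$. Let the inputs be standard Gaussian, and fix $y\in[-1,1]^n$. Run GD on $W$ from the standard Gaussian initialization with $1/n\le\eta\le cm/n$. Then the conclusions of Theorem~\ref{thm:main} hold with $d=m$ and constants depending only on $D$, with probability at least $1-C_0/\sqrt m$.
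\end{corollary}

The proof is in Appendix~\ref{app:mlp}.

\section{Related Work}\label{sec:related}

The closest work is \cite{OS20}, whose model and initialization we use and which requires $md\gtrsim n^2$. Song et al.\ \cite{Song21} need about $n^{3/2}$ parameters and train both layers. These results and the frameworks of \cite{OS19,LZB22,TG22} rely on conditioning that is uniform over a ball. In return, they allow the labels to depend on the inputs.

Near the interpolation threshold, the NTK at initialization is bounded below, up to logarithmic factors in the parameter count, by Montanari and Zhong \cite{MZ22} for shallow networks and by Bombari, Amani and Mondelli \cite{BAM22} for deep ones. Convergence of GD is deduced in \cite{BMR21,BAM22} by making the initial output vanish and multiplying the network by a diverging factor, which forces lazy training \cite{COB19}. Our analysis of the initial kernel follows \cite{SJL19,BAM22} in centering the Jacobian and applying \cite{ALPT11}. Daniely \cite{Dan20} shows that one gradient step from an orthogonal initialization memorizes the signs of order $md/\log^4d$ random labels. Interpolating networks with $O(n/d)$ neurons are constructed without GD in \cite{BELM20}. Dynamical mean field theory \cite{CCM21} describes training over bounded times when $m$ and $n/d$ are fixed, which is a regime disjoint from ours.

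That small negative curvature makes GD stable is known from \cite{HRS16,RK21}, where it is used to bound the generalization error. That stability can keep the iterates in a benign region which is not a ball is the theme of the leave-one-out analysis of Ma et al.\ \cite{MWCC20}. Our induction combines these ideas, with sensitivity to all the data at once in place of sensitivity to one sample.

\section{Limitations and Future Directions}\label{sec:limits}

We train one layer and keep the others at their initial values. Training all layers of a deep network at this size is not covered. Our labels are fixed before the inputs and the weights are drawn, so we do not settle the question of \cite{OS20} for labels that depend on the inputs. The proof needs a smooth activation, which excludes the ReLU. It also needs $m\le d$, and hence $n\le d^2/C_0$. Finally, $C_0$ is large. The exact ratio $md/n$ at which GD begins to succeed remains to be determined.

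\appendix

\section{Stability of Composite Optimization}\label{app:stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The constant in $\mathcal E$ may grow from line to line. Fix $l\le S$, and let $e_l^*$ be the solution of $\hat J_le=\beta$ closest to $e_l$. For $k\ge l$ put
\[
e_{k+1}^*=e_k^*-\hat J_{k+1}^+(\hat J_{k+1}-\hat J_k)e_k^* .
\]
Then $\hat J_ke_k^*=\beta$, $\|e_k^*\|\le3(1+1/\sigma)E$ and $\sum_k\|e_{k+1}^*-e_k^*\|\le C_\sigma\theta E$. The difference $g_k=e_k-e_k^*$ satisfies
\[
g_{k+1}=g_k-\eta J_k^\top(J_kg_k-v_k)+f_k',
\]
where $v_k=\beta_k-\beta-(J_k-\hat J_k)e_k^*$ and $f_k'=f_k-e_{k+1}^*+e_k^*$. Both $\|v_k\|$ and $\sum_k\|f_k'\|$ are at most $\varrho+C_\sigma\theta E$. Since $\eta\|J_k\|^2\le1$,
\[
\|g_{k+1}-f_k'\|^2\le\|g_k\|^2-2\eta\langle J_kg_k,J_kg_k-v_k\rangle+\eta\|J_kg_k-v_k\|^2=\|g_k\|^2-\eta\|J_kg_k\|^2+\eta\|v_k\|^2 .
\]
Hence the square root of $\|g_k\|^2+\sum_{l\le i<k}\eta\|J_ig_i\|^2+\sum_{k\le i<S}\eta\|v_i\|^2$ increases by at most $\|f_k'\|$ in step $k$. It follows that
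\begin{equation}\label{eq:energy}
\|g_k\|^2+\sum_{l\le i<k}\eta\|J_ig_i\|^2\le(D_l+\mathcal E)^2 .
\end{equation}
In particular $D_k\le D_l+\mathcal E$ for $k\ge l$, and taking $l=0$ gives the first two claims. With $l=0$ and $k=S$, \eqref{eq:energy} also gives an index $i<S$ with $\|J_ig_i\|\le(D_0+\mathcal E)/\sqrt t$. For this index,
\[
D_i\le\|\hat J_ig_i\|/\sigma\le(\|J_ig_i\|+\theta\|g_i\|)/\sigma\le D_0/(\sigma\sqrt t)+\mathcal E .
\]
The last claim follows from $D_S\le D_i+\mathcal E$.
\end{proof}

\section{The Jacobian of the Network}\label{app:static}

\subsection{Preliminaries}

We work under the hypotheses of Theorem~\ref{thm:main} and put
\[
p=md,\qquad\eps=\sqrt{n/p},\qquad\Lambda=\log(1/\eps).
\]
Then $n/d\le m\le d$, $n\le d^2$ and $\Lambda\le\log d$. The symbol $\lesssim$ hides constants depending only on $K$. We choose $C_0$ last. Thus $d$ and $\Lambda$ exceed any such constant, and $\eps^c\Lambda^C$ is as small as we like for fixed exponents.

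The letter $\omega$ denotes any quantity that is $\lesssim(\log d)^C(d/n)^c$ with absolute exponents $C,c>0$. This includes negative powers of $m$ and $d$. We choose $A$ so that each such quantity below is at most $\log^{-100}d$. A dot denotes a directional derivative, and matrix arguments carry the Frobenius norm.

With expectations over a fresh $x\sim\nu$, define
\[
\kappa(W)=\E\phi'(Wx/\sqrt d),\qquad b_W(x)=\phi'(Wx/\sqrt d)-\kappa(W),\qquad M(W)=\E\,b_W(x)x^\top .
\]
Let $B(W)\in\R^{n\times m}$ have rows $b_W(x_i)$. The Jacobian splits as $J=L+R$, where for $u\in\R^n$
\[
L^\top u=\frac{\diag(a)}{\sqrt p}\big(\kappa\,u^\top X+\langle u,\one\rangle M\big),\qquad R^\top u=\frac{\diag(a)}{\sqrt p}\sum_iu_i\big(b_W(x_i)x_i^\top-M\big).
\]
In case (a), $M=0$ by symmetry, and we let $P$ be the projection onto the column space of $X$. In case (b), let $P$ be the projection onto the column space of $[X,\one]$. In both cases $PL=L$. Put
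\[
Q=I-P,\qquad|u|_*=\|u\|+\sqrt{n/d}\,\|Pu\|,\qquad G_i(W)=\nabla_xN(x_i,W)=\frac{W^\top\diag(a)\,\phi'(Wx_i/\sqrt d)}{\sqrt p}.
\]

A net argument and a union bound show that, with probability $1-e^{-cd}$,
\begin{equation}\label{eq:rip}
\|X_T\|^2\lesssim d+|T|\log(en/|T|)\quad\text{for all nonempty }T\subset\{1,\dots,n\}.
\end{equation}

\begin{lemma}\label{lem:split}
Assume \eqref{eq:rip}, and let $\xi=Xv$ with $\|v\|\le1$. Write $\xi=\xi^\flat+\xi^\sharp$, where $\xi^\sharp$ keeps the entries with $|\xi_i|>\log d$. Then $\xi^\sharp$ has at most $d$ nonzero entries, $\|\xi^\sharp\|\lesssim\sqrt d$, and
\[
\|\xi^\flat\|_q\le\|\min(|\xi|,2\log d)\|_q\lesssim n^{1/q}\qquad(2\le q\le12).
\]
In particular $\|X\|\lesssim\sqrt n$ and $\|X\|_{2\to4}\lesssim\sqrt d$.
\end{lemma}
\begin{proof}
If $k$ entries exceed $\log d$, then $k\log^2d\lesssim d+k\log n$. So $k\lesssim d/\log^2d$ and $\|\xi^\sharp\|^2\lesssim d$. The $d$ largest truncated entries contribute at most $d(2\log d)^q\lesssim n$ to the $q$-th power of the norm. For $k>d$, the $k$-th largest of the $\xi_i^2$ is $\lesssim\log(en/k)$.
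\end{proof}

\begin{lemma}\label{lem:smooth}
Assume \eqref{eq:rip}. For all $W$ and $W'$,
\[
\|J(W)\|\lesssim\sqrt{n/d},\qquad\|L(W)-L(W')\|\lesssim\sqrt{n/d}\;\|W-W'\|_F/\sqrt p .
\]
Where $\|W\|\le\Lambda^5\sqrt d$, the derivatives of $J$, $R$ and $G_i$ with respect to $(X,W)$ have norm $\lesssim\Lambda^{10}/\sqrt m$.
\end{lemma}
\begin{proof}
The first bound follows from $\|X\|\lesssim\sqrt n$. The second holds because the $j$-th rows of $\kappa$ and $M$ are $C/\sqrt d$-Lipschitz functions of $w_j$.

Let $Z=XW^\top/\sqrt d$ and $\|u\|=1$. The derivative of $J^\top u$ in $W$ is block diagonal, with blocks
\begin{equation}\label{eq:H}
\frac{a_j}{d\sqrt m}\sum_iu_i\,\phi''(Z_{ij})\,x_ix_i^\top
\end{equation}
of norm $\lesssim\|X\|_{2\to4}^2/(d\sqrt m)\lesssim1/\sqrt m$. Its derivative in $X$ is
\begin{equation}\label{eq:force}
\frac{\diag(a)}{\sqrt p}\Big(\kappa\,u^\top\dot X+B^\top\diag(u)\dot X+\big(\phi''(Z)\odot\dot XW^\top/\sqrt d\big)^\top\diag(u)X\Big).
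\end{equation}
Here $\|\diag(u)B\|_F\lesssim\sqrt m$ and $\|\diag(u)X\|_F\lesssim\sqrt d$, which gives the claim for $J$. The derivative of $L$ has norm $\lesssim1/\sqrt d$, which gives it for $R$. For $G_i$, use that the derivative of $Wx_i/\sqrt d$ has norm $\lesssim\Lambda^5$.
\end{proof}

\begin{lemma}\label{lem:psi1}
For fixed $W,V\in\R^{m\times d}$ and $x\sim\nu$, the variable $Y=b_W(x)^\top Vx$ satisfies $\|Y-\E Y\|_{\psi_1}\lesssim\|W\|\|V\|_F/\sqrt d$. Moreover $\|M(W)\|\lesssim\|W\|/\sqrt d$.
\end{lemma}
\begin{proof}
The map $b_W$ is centered and $\ell$-Lipschitz with $\ell\lesssim\|W\|/\sqrt d$. Its covariance is therefore $\lesssim\ell^2$, which bounds $M$. By concentration, $\|\nabla Y\|\le\ell\|Vx\|+\|V^\top b_W(x)\|$ has $L^q$ norm $\lesssim\sqrt q\,\ell\|V\|_F$. By \eqref{eq:pisier}, the $L^q$ norm of $Y-\E Y$ is $\lesssim q\,\ell\|V\|_F$.
\end{proof}

\subsection{Initialization}

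\begin{lemma}\label{lem:init}
There are $\sigma\in(0,1]$, depending only on $K$, and a set $\mathcal S$ of pairs $(X,W_0)$ of probability at least $1-e^{-c\log^2d}$ with the following property. Every pair within distance $\log^3d$ of $\mathcal S$ satisfies \eqref{eq:rip} and
\begin{gather}
\sigma_{\min}([X,\one])\gtrsim\sqrt n,\qquad\max_i\big|\|x_i\|-\tau\sqrt d\big|\lesssim d^{1/4},\qquad\sum_i\big(\|x_i\|-\tau\sqrt d\big)^2\lesssim n,\label{eq:S1}\\
\|W_0\|\lesssim\sqrt d,\qquad\|F(W_0)\|\lesssim\sqrt n,\qquad\|B(W_0)\|_{2\to3}\lesssim p^{1/3},\qquad\|R(W_0)\|\lesssim1,\label{eq:S2}\\
\|J(W_0)^\top u\|\ge2\sigma|u|_*\quad\text{for all }u.\label{eq:S3}
\end{gather}
\end{lemma}
\begin{proof}
All maps are evaluated at $W_0$. Define $\mathcal S$ by \eqref{eq:rip}, \eqref{eq:S1}, \eqref{eq:S2} and
\begin{equation}\label{eq:S4}
\|J^\top u\|\gtrsim\|u\|\ \text{ for all }u,\qquad\|\kappa\|^2\gtrsim m,\qquad\|M\|_F^2\gtrsim m\ \text{ in case (b)}.
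\end{equation}

We first check that these hold with the stated probability. The bounds \eqref{eq:S1} and the bound on $\|W_0\|$ are standard. Given $X$, the entries of $F(W_0)$ are centered, because $\sum_ja_j=0$, and have bounded variance. Also $F$ is $C\sqrt{n/d}$-Lipschitz, so $\|F(W_0)\|\lesssim\sqrt n$. Given $W_0$ and a unit vector $\lambda$, the quantity $\|B\lambda\|_3$ is $C$-Lipschitz in $X$ with mean $\lesssim n^{1/3}$. A net gives $\|B\|_{2\to3}\lesssim n^{1/3}+\sqrt m\lesssim p^{1/3}$.

Concentration in $w_j$ gives $\kappa_j=\E\phi'(z)+o(1)$ for all $j$. The variables $\langle M_j,w_j\rangle/\sqrt d$ are i.i.d.\ and sub-Gaussian, with mean $\E z\phi'(z)+o(1)=\tau^2\E\phi''(z)+o(1)$. In case (b) we obtain $|\langle M,W_0\rangle|\gtrsim m\sqrt d$, and hence $\|M\|_F^2\gtrsim m$.

Let $Y_i=b_{W_0}(x_i)x_i^\top-M$. Hoeffding's inequality, applied given $x_i$, yields $\|Y_i\|_F^2=(\tau^2\Var\phi'(z)+o(1))p$ for all $i$. Given $W_0$, the $Y_i$ are independent and centered, and their $\psi_1$ norms are bounded by Lemma~\ref{lem:psi1}. Let $\Pi$ be the projection onto the space of matrices $\kappa v^\top+tM$, which has dimension at most $d+1$. Then $\|\Pi Y_i\|_F\lesssim\sqrt d\log^3d=o(\sqrt p)$ for all $i$. Apply \eqref{eq:alpt}, after normalization, to $(Y_i)$ and to $((I-\Pi)Y_i)$. The first application gives $\|R\|\lesssim1$. The second gives $\|J^\top u\|\gtrsim\|u\|$, because $I-\Pi$ annihilates $\diag(a)L^\top u$.

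A perturbation of $(X,W_0)$ of size $\log^3d$ changes $J$, $R$, $\kappa$ and $M$ by $\omega$. It changes $F$ and $B$ by $O(\sqrt{n/d}\log^3d)$ in Euclidean and Frobenius norm, respectively. So all the defining inequalities survive with adjusted constants.

Finally, \eqref{eq:S4} and $\|M\|\lesssim1$ give $\|\kappa v^\top+tM\|_F^2\gtrsim m(\|v\|^2+t^2)$ in case (b). In both cases, \eqref{eq:S1} then gives $\|L^\top u\|\gtrsim\sqrt{n/d}\,\|Pu\|$. Since $\|L^\top u\|\le\|J^\top u\|+C\|u\|\lesssim\|J^\top u\|$, we obtain \eqref{eq:S3}.
\end{proof}

\subsection{Uniform Perturbation Bounds}

Fix $\delta\in(0,1/2]$ and put $\delta'=\delta\log(\Lambda^5/\delta)$. Let $\mathcal F_\delta$ consist of the functions $f(x)=\varphi(\langle\alpha,x\rangle)-\varphi(\langle\alpha',x\rangle)$, where $\varphi\in\{\phi,\phi'\}$, $\|\alpha\|,\|\alpha'\|\le\Lambda^5$ and $\|\alpha-\alpha'\|\le2\delta$.

\begin{lemma}\label{lem:chain}
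Fix $u\in\R^n$ with $\|u\|\le3$ and $\|u\|_\infty\le d^{-1/2}$, and write $\tilde x=(x,1)$. With probability at least $1-2e^{-d}$,
\[
\sup_{f\in\mathcal F_\delta}\Big\|\sum_iu_i\big(f(x_i)\tilde x_i-\E f(x)\tilde x\big)\Big\|\lesssim\delta'\sqrt d .
\]
\end{lemma}
\begin{proof}
Index the functions $f(x)\langle v,\tilde x\rangle$, $\|v\|\le1$, by $s=(\alpha,\alpha',v)\in\R^{3d+1}$. They are products of two sub-Gaussian variables, so their increments have $\psi_1$ norm $\lesssim\rho(s,s')=\min(\delta,\|s-s'\|)$. By Bernstein's inequality, \eqref{eq:chain} applies with $a\lesssim1$, $b\lesssim d^{-1/2}$, $D\le\delta$ and $\log\mathcal N(t)\lesssim d\log(\Lambda^5/t)$. Take the deviation parameter equal to $d$, and a base point with $v=0$.
\end{proof}

A union bound over all $u$ would cost $e^{Cn}$, far more than Lemma~\ref{lem:chain} can pay. We show instead that for every $u$, the sample is close to another sample that is typical for $u$. The distance is small on the rows where $u$ is large.

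Let $l_*=\lceil\log_4n\rceil$. Let $\mathcal D$ be the set of $u\in\R^n$ with $\|u\|\le3$ and entries in $\{\pm2^{-l}:0\le l\le l_*\}$. Rounding magnitudes upwards and averaging over signs shows that the convex hull of $\mathcal D$ contains the unit ball. For $u\in\mathcal D$ put
\[
T_l=\{i:|u_i|=2^{-l}\},\quad s_l=\min(9\cdot4^l,n),\quad\lambda_l=\log(en/s_l),\quad\rho_l=C\big(\log n+\sqrt{s_l\lambda_l}\big),
\]
where $C$ is a large constant. Then $|T_l|\le s_l$ and $2^{-l}\le3/\sqrt{s_l}$.

\begin{lemma}[Multiscale coupling]\label{lem:couple}
For each $u\in\mathcal D$, let $\mathcal T_u$ be a Borel set of samples of probability at least $2/3$. Suppose that the relation $X\in\mathcal T_u$ is preserved when the rows of $X$ and the entries of $u$ are permuted together. Then with probability at least $1-e^{-\log^2n}$, for every $u\in\mathcal D$ there is $X'\in\mathcal T_u$ such that $\|(X-X')_{T_l}\|_F\le\rho_l$ for all $l$.
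\end{lemma}
\begin{proof}
We choose the blocks $X'_{T_0},\dots,X'_{T_{l_*}}$ in order. Let $\pi_l$ be the probability that the sample falls outside $\mathcal T_u$ when the blocks up to $l$ are the chosen ones and the other rows are drawn afresh. Thus $\pi_{-1}\le1/3$. Call a value of block $l$ admissible if it gives $\pi_l\le(1+\frac1{l_*+1})\pi_{l-1}$. By Markov's inequality, the admissible values have measure at least $1/(l_*+2)$. Choose $X'_{T_l}$ measurably among them, minimizing the distance to $X_{T_l}$ up to an error of $1$. Then $\pi_{l_*}\le e/3<1$, which means that $X'\in\mathcal T_u$.

The block $X_{T_l}$ is independent of the admissible set. By isoperimetry, $\|(X-X')_{T_l}\|_F>\rho_l$ has probability at most $e^{-c\rho_l^2}$.

By the permutation property, the construction up to step $l$ depends on $u$ only through its restriction to $T_0\cup\dots\cup T_l$ and the number of times each value occurs in $u$. There are at most
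\[
(n+1)^{2(l_*+1)}\prod_{j\le l}(2en/s_j)^{s_j}\le\exp\big(C'(\log^2n+s_l\lambda_l)\big)
\]
possibilities for this information, with $C'$ absolute. A union bound over them and over $l$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:R}
With probability at least $1-e^{-\log^2n}$, the following holds for all $W,W'$ with $\|W\|,\|W'\|\le\Lambda^5\sqrt d$. If $\Delta=W-W'$ satisfies $\max_j\|\Delta_j\|\le2\delta\sqrt d$ and $\max_i\|\Delta x_i\|\le2\delta\sqrt p$, then
\[
\|R(W)-R(W')\|\lesssim\delta'+\frac{n^{1/6}}{\sqrt p}\|B(W)-B(W')\|_{2\to3}+\eps\Big(\frac{\|\Delta\|}{\sqrt d}+\Lambda^5\delta^{1/4}+\omega\Big).
\]
\end{proposition}
\begin{proof}
For $u\in\mathcal D$, let $H=\{i:|u_i|>d^{-1/2}\}$, so that $|H|\le9d$. Let $u^\circ$ be $u$ with its entries in $H$ set to zero. Let $\mathcal T_u$ consist of the samples $X'$ that satisfy \eqref{eq:rip}, the conclusion of Lemma~\ref{lem:chain} for $u^\circ$, and $\|X'_H\|+\|X'^\top u^\circ\|\lesssim\sqrt d$. We work on the event of Lemma~\ref{lem:couple}, and fix $u\in\mathcal D$ together with its $X'$.

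Write $b=b_W-b_{W'}$, $\bar B=B(W)-B(W')$ and $\bar M=M(W)-M(W')$. By convexity it suffices to bound the Frobenius norm of
\[
\sum_iu_i\big(b(x_i)x_i^\top-\bar M\big)=Y_1+Y_2+Y_3+Y_4,
\]
where
\begin{align*}
Y_1&=\sum_iu_i\,b(x_i)(x_i-x_i')^\top,&Y_2&=\sum_{i\in H}u_i\big(b(x_i)x_i'^\top-\bar M\big),\\
Y_3&=\sum_{i\notin H}u_i\big(b(x_i')x_i'^\top-\bar M\big),&Y_4&=\sum_{i\notin H}u_i\big(b(x_i)-b(x_i')\big)x_i'^\top .
\end{align*}
We use repeatedly that $\sum_ls_l^q\lambda_l\lesssim n^q$ for fixed $q>0$.

By H\"older's inequality, $\|\bar B_{T_l}\|\le s_l^{1/6}\|\bar B\|_{2\to3}$. Hence
\[
\|Y_1\|_F\le\sum_l2^{-l}\rho_ls_l^{1/6}\|\bar B\|_{2\to3}\lesssim n^{1/6}\|\bar B\|_{2\to3}.
\]

Each coordinate of $b$ is $f-\E f$ with $f\in\mathcal F_\delta$ and $\E f^2\lesssim\delta^2$. So $\|\bar M\|_F\lesssim\delta\sqrt m$, and the hypothesis on $\Delta x_i$ gives $\|b(x_i)\|\lesssim\delta\sqrt m$. Since $\|X'_H\|\lesssim\sqrt d$ and $\sum_{i\in H}|u_i|\le9\sqrt d$, we get $\|Y_2\|_F\lesssim\delta\sqrt p$. By the definition of $\mathcal T_u$, each row of $Y_3$ has norm $\lesssim\delta'\sqrt d$. So $\|Y_3\|_F\lesssim\delta'\sqrt p$.

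For $Y_4$, put $\mu_{ij}=\min(1,|\langle\Delta_j,x_i'\rangle|/\sqrt d)$. As $\phi''$ and $\phi'''$ are bounded,
\[
\sqrt d\,|b_j(x_i)-b_j(x_i')|\lesssim|\langle\Delta_j,x_i-x_i'\rangle|+\mu_{ij}|\langle w_j',x_i-x_i'\rangle| .
\]
A block outside $H$ has $s_l\ge d$. For such a block, $2^{-l}\rho_l\lesssim\sqrt{\lambda_l}$ and $\|X'_{T_l}\|\lesssim\sqrt{s_l\lambda_l}$. Moreover $\sum_i\mu_{ij}^4\lesssim\delta^2n$, so Lemma~\ref{lem:split} gives $\|\mu_{\cdot j}\odot X'v\|\lesssim\sqrt{\delta n}+\sqrt d$ for unit $v$. The geometric mean of the last two bounds is
\[
\|(\mu_{\cdot j}\odot X'v)_{T_l}\|\lesssim(s_l\lambda_ln)^{1/4}(\delta^{1/4}+\omega).
\]
Test row $j$ of the contribution of $T_l$ against $v$, apply the Cauchy-Schwarz inequality, and sum the squares over $j$. Adding the blocks gives
\[
\|Y_4\|_F\lesssim\sum_l\sqrt{\lambda_l}\Big(\frac{\|\Delta\|}{\sqrt d}\sqrt{s_l\lambda_l}+\Lambda^5(s_l\lambda_ln)^{1/4}(\delta^{1/4}+\omega)\Big)\lesssim\sqrt n\Big(\frac{\|\Delta\|}{\sqrt d}+\Lambda^5\delta^{1/4}+\omega\Big).
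\]
Dividing the four bounds by $\sqrt p$ proves the proposition.
\end{proof}

\section{Convergence at the Optimal Width}\label{app:traj}

\subsection{Conditions on the Trajectory}

We regard the iterates as functions of $(X,W_0,y)$, with $y\in[-1,1]^n$, and a subscript $k$ denotes evaluation at $W_k$. Let $S=\lceil30/(\sigma^2\eta)\rceil$ and $k_*=S\lceil\log^2d\rceil$. We divide the steps up to $k_*$ into windows of length $S$. For the window starting at step $s$, put
\[
\gamma=\max(2^{-s/S},\log^{-3}d),\qquad\delta=\Lambda\eps\gamma^{20}.
\]
The values of $\gamma$ sum to at most $3$. We also have $\delta^{1/4}\le\gamma$ and $\delta'\lesssim\Lambda^2\eps\gamma$.

Let $\sq$ be the even $C^1$ function that equals $t^2$ on $[0,\log d]$, has second derivative $-2$ on $(\log d,2\log d)$, and is constant beyond. For $u\in\R^n$ define
\[
\psi_{\alpha,v}(x)=\phi''(\langle\alpha,x\rangle)\sq(\langle v,x\rangle),\qquad h(u)=\frac1{d\sqrt m}\sup_{\|\alpha\|\le\Lambda^5,\ \|v\|\le1}\Big|\sum_iu_i\psi_{\alpha,v}(x_i)\Big| .
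\]

For $s<k\le s+S$, with $\Delta=W_k-W_s$, the conditions $A(k)$ are
\begin{align}
&\|\Delta\|\le\Lambda^4\gamma\sqrt d,\tag{A1}\\
&\max_j\|\Delta_j\|\le\delta\sqrt d,\qquad\max_i\|\Delta x_i\|\le\delta\sqrt p,\tag{A2}\\
&\|B_k-B_s\|_{2\to3}\le\gamma p^{1/3},\tag{A3}\\
&\|R_k-R_s\|\le\gamma/\Lambda,\tag{A4}\\
&\max_i\|G_i(W_k)-G_i(W_s)\|\le\Lambda^3\gamma.\tag{A5}
\end{align}
For $s\le k<s+S$, the conditions $B(k)$ are
\begin{align}
&\|r_k\|_\infty\le m^{1/4},\qquad\|r_k\|_{12}\le\Lambda^4n^{1/12},\tag{B1}\\
&h(Qr_k)\le\gamma/\Lambda.\tag{B2}
\end{align}
We arrange these inequalities in one list, in the order $B(0),A(1),B(1),\dots,A(k_*)$ and in the displayed order within each group. An inequality holds \emph{weakly} if it holds with its right side doubled. From now on $(X,W_0)$ lies within distance $\log^3d$ of $\mathcal S$. Summing over windows, the weak forms of (A1), (A3), (A4) and (A5) up to step $k$ give, respectively,
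\begin{equation}\label{eq:sum}
\|W_k\|\le C\Lambda^4\sqrt d\le\Lambda^5\sqrt d,\quad\|B_k\|_{2\to3}\lesssim p^{1/3},\quad\|R_k-R_0\|\le6/\Lambda,\quad\|G_i(W_k)\|\lesssim\Lambda^3 .
\end{equation}

\subsection{Descent and Sensitivity}

\begin{lemma}\label{lem:descent}
If $\|J_k^\top u\|\ge\sigma\|u\|$ for all $u$ and $\|r_k\|_\infty\le2m^{1/4}$, then
\[
\|r_{k+1}\|^2\le(1-\sigma^2\eta)\|r_k\|^2,\qquad\|W_{k+1}-W_k\|_F\le\frac2\sigma\big(\|r_k\|-\|r_{k+1}\|\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:H}, the Hessian of $W\mapsto\langle r_k,F(W)\rangle$ has norm $\lesssim n/d$ everywhere. Also $\|J\|^2\lesssim n/d$ everywhere. Hence
\[
\|r_{k+1}\|^2\le\|r_k\|^2-(2\eta-C\eta^2n/d)\|J_k^\top r_k\|^2\le\|r_k\|^2-\eta\|J_k^\top r_k\|^2 .
\]
Both claims follow from $\|J_k^\top r_k\|\ge\sigma\|r_k\|$.
\end{proof}

\begin{lemma}\label{lem:sens}
Consider derivatives in a unit direction $(\dot X,\dot W_0,\dot y)$. If all conditions before $A(k)$ hold weakly, then
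\begin{equation}\label{eq:sensW}
\|r_k\|+\|r_s\|+\|W_k-W_s\|_F\lesssim\gamma^{20}\sqrt n,\qquad\|\dot W_k\|_F\lesssim\Lambda^3,\qquad\|\dot W_k-\dot W_s\|_F\lesssim\Lambda^3\gamma .
\end{equation}
If all conditions before $B(k)$ hold weakly, then $\|r_k\|\lesssim\gamma^{20}\sqrt n$ and
\begin{equation}\label{eq:sensr}
\|\dot r_k\|_\infty\lesssim\Lambda^3,\qquad\|\dot r_k\|\lesssim\Lambda^3\sqrt{n/d},\qquad\|Q\dot r_k\|\lesssim\Lambda^3\gamma .
\end{equation}
\end{lemma}
\begin{proof}
In this proof $k$ runs over the steps covered by the hypothesis.

\emph{Descent.} As long as $\|W_k-W_0\|_F\le2\|r_0\|/\sigma$, Lemma~\ref{lem:smooth} and $PL=L$ give $\|(L_k-L_0)^\top u\|\lesssim\eps|u|_*$. Put $\hat J_k=R_s+L_k$. By \eqref{eq:S3} and \eqref{eq:sum},
\begin{equation}\label{eq:cond}
\|\hat J_k^\top u\|\ge\sigma|u|_*,\qquad\|J_k^\top u\|\ge\sigma|u|_*,
\end{equation}
where only the second inequality needs (A4) at step $k$. So Lemma~\ref{lem:descent} applies inductively. By the choice of $S$, the residuals and the length of the path within a window are $\lesssim\gamma^{20}\sqrt n$.

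\emph{The linearized recursion.} Let $e_k=\dot W_k$, and let $g_k\in\R^n$ have entries $\langle G_i(W_k),\dot x_i\rangle$. Then $\dot r_k=J_ke_k+g_k-\dot y$ and
\[
e_{k+1}=e_k-\eta\big(J_k^\top\dot r_k+H_ke_k+V_k\big),
\]
where $H_k$ and $V_k$ are given by \eqref{eq:H} and \eqref{eq:force} with $u=r_k$.

The first term of $V_k$ is large, but it can be absorbed into the targets. By \eqref{eq:S1} there is $u_k$ with $X^\top u_k=\dot X^\top r_k$, $\langle u_k,\one\rangle=0$ and $\|u_k\|\lesssim\gamma$. That term then equals $L_k^\top u_k=J_k^\top u_k-R_k^\top u_k$.

For the other two terms, interpolation gives
\begin{equation}\label{eq:r6}
\|r_k\|_6\le\|r_k\|^{1/5}\|r_k\|_{12}^{4/5}\lesssim\Lambda^4\gamma n^{1/6}.
\end{equation}
By H\"older's inequality, \eqref{eq:sum} and Lemma~\ref{lem:split},
\[
\|\diag(r_k)B_k\|\lesssim\Lambda^4\gamma\eps^{1/3}\sqrt p,\qquad\|\diag(r_k)X\|\lesssim\Lambda^4\gamma\sqrt n+m^{1/4}\sqrt d .
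\]
So these two terms have norm at most $\gamma$. Therefore \eqref{eq:lin} holds with $\beta_k=\dot y-g_k-u_k$ and $\|f_k\|\lesssim\eta(\|H_k\|\|e_k\|+\gamma)$.

\emph{Curvature.} Lemma~\ref{lem:split} gives $\|H_k\|\le h(r_k)+C\|r_k\|_\infty/\sqrt m$, and $h(u)\lesssim\eps\|u\|/\sqrt d$ for all $u$. By \eqref{eq:cond}, $\eta\|Pr_k\|\lesssim\sqrt{d/n}\,\|W_{k+1}-W_k\|_F$. Using $h(r_k)\le h(Qr_k)+h(Pr_k)$ and (B2), we find that over one window
\[
\sum_k\eta\|H_k\|\lesssim\gamma/\Lambda+\eps\gamma+\omega\lesssim\gamma/\Lambda .
\]

\emph{Contraction.} If $Pv=v$, then \eqref{eq:cond} gives $\|\hat J_k^+v\|=\sup_u\langle u,v\rangle/\|\hat J_k^\top u\|\lesssim\sqrt{d/n}\,\|v\|$. By Lemma~\ref{lem:smooth}, the sum of $\|\hat J_{k+1}^+(L_{k+1}-L_k)\|$ over a window is therefore $\lesssim\eps\gamma$.

Let $E$ be the larger of $C\Lambda^3$ and $\max_k\|e_k\|$. Theorem~\ref{thm:stab} applies to each window, and to each initial part of one, with
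\[
\beta=\dot y-g_s,\qquad\theta\lesssim\gamma/\Lambda,\qquad\varrho\lesssim E'\gamma,\qquad\text{where }E'=\Lambda^3+E/\Lambda .
\]
Replacing $(\hat J_{s+S},\beta)$ by the data of the next window increases the distance in that theorem by $O(E'\gamma)$. So the distances $D^{(w)}$ at the start of successive windows satisfy $D^{(0)}\lesssim1$ and $D^{(w+1)}\le D^{(w)}/4+CE'\gamma$. As $\gamma$ at most halves between windows, $D^{(w)}\lesssim E'\gamma$.

It follows that $\|e_k-e_s\|\lesssim E'\gamma$ in every window. Summing gives $E\lesssim\Lambda^3+E/\Lambda$, and so $E\lesssim\Lambda^3$. This proves \eqref{eq:sensW} and the first two bounds in \eqref{eq:sensr}, since the rows of $J_k$ have bounded norm.

For the last bound, take $e^*$ with $\hat J_ke^*=\beta$ and $\|e_k-e^*\|\lesssim\Lambda^3\gamma$. Because $QL_k=0$,
\[
Q\dot r_k=QR_s(e_k-e^*)+Q(R_k-R_s)e_k+Q(g_k-g_s),
\]
and each term has norm $\lesssim\Lambda^3\gamma$.
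\end{proof}

\subsection{Concentration Along the Trajectory}

The law of $(X,W_0)$, the set $\mathcal S$ and all the conditions are invariant under the following transformations:
\begin{enumerate}
\item permuting the samples together with their labels;
\item permuting the neurons within each half;
\item $(X,W_0)\mapsto(XO,W_0O)$ for an orthogonal $O$ preserving $\nu$, such as $O=-I$, which maps $W_k$ to $W_kO$ and fixes $r_k$ and $Q$;
\item exchanging the two halves of the neurons and negating $y$, which negates $r_k$.
\end{enumerate}

Let $\mathcal U$ be a relatively open set of triples $(X,W_0,y)$. A \emph{cutoff} for $\mathcal U$ is a $1$-Lipschitz function $\chi$ with values in $[0,1]$ and compact support in $\mathcal U$, which is invariant under these transformations and satisfies $\Prob(\chi<1)\le e^{-c\log^6d}$ for every $y$. The \emph{Gaussian size} of a $C^1$ map $Y$ at a point is $\E\|\dot Y\|$, where $(\dot X,\dot W_0)$ is standard Gaussian and $\dot y=0$.

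\begin{lemma}\label{lem:conc}
Let $\chi$ be a cutoff for $\mathcal U$. Let $Y$ be a $C^1$ map from $\mathcal U$ to a finite dimensional normed space, with $\|Y\|\le d^C$, local Lipschitz constant at most $\ell$ and Gaussian size at most $\mathfrak g$.
\begin{itemize}
\item[(i)] For each $y$, with probability at least $1-2e^{-\log^2d}$, we have $\chi=1$ and $\|Y-\E\chi Y\|\lesssim\mathfrak g+\ell\log d+d^{-100}$.
\item[(ii)] If $Y_1,\dots,Y_n$ are such maps and permuting the samples permutes them, then $\|\E\chi Y_i-\E\chi Y_j\|\lesssim\ell+d^{-100}$.
\end{itemize}
For scalar functions it suffices that they be locally Lipschitz, and one may take $\mathfrak g=\ell$.
\end{lemma}
\begin{proof}
Write $(X,W_0)$ as a Lipschitz image of a Gaussian vector, and apply \eqref{eq:pisier} to $\chi Y$ with $q=\log^2d$. The derivative of $\chi$ vanishes almost everywhere on $\{\chi=1\}$, so the term containing it has $L^q$ norm at most $d^Ce^{-c\log^4d}$. In the other term, the direction is conditionally Gaussian with bounded covariance. That term has $L^q$ norm $\lesssim\mathfrak g+\ell\sqrt q$ by Gaussian concentration. Markov's inequality gives (i).

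For (ii), exchanging $y_i$ and $y_j$ turns $\E\chi Y_i$ into $\E\chi Y_j$, and moves $y$ by less than $3$. Differentiate along this segment, and treat the derivative of $\chi$ as before.
\end{proof}

\begin{proposition}\label{prop:step}
Fix an inequality in the list, and suppose that all earlier ones hold weakly on $\mathcal U$. Then the ratio of its two sides is locally $\omega$-Lipschitz on $\mathcal U$. If $\mathcal U$ has a cutoff, then for every $y$ the inequality fails with probability at most $d^Ce^{-\log^2d}$.
\end{proposition}
\begin{proof}
In each case we give a local Lipschitz constant $\ell$ for the left side, and $\ell$ is at most $\omega$ times the right side. This proves the first claim. It also makes the terms $\ell\log d$ and $d^{-100}$ in Lemma~\ref{lem:conc} negligible, so it remains to bound means and Gaussian sizes. When we bound a mean, we may assume the conclusion of Lemma~\ref{lem:chain} for $u=\one/\sqrt n$, which fails with probability at most $2e^{-d}$.

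\medskip\noindent\emph{Condition (A1).} By \eqref{eq:sensW}, $\ell\lesssim\Lambda^3\gamma$. A net shows that the Gaussian size of $\Delta$ in operator norm is $\lesssim\ell\sqrt d$. The symmetry $O=-I$ gives $\E\chi\Delta=0$. So $\|\Delta\|\lesssim\Lambda^3\gamma\sqrt d$ with the required probability.

\medskip\noindent\emph{Condition (A2).} The scalars $\|\Delta_j\|/\sqrt d$ and $\|\Delta x_i\|/\sqrt p$ have $\ell\lesssim\Lambda^4/\sqrt m$. This is $\omega\delta$, because $\eps\sqrt m=\sqrt{n/d}$. Their averages over $j$ and over $i$ are $\lesssim\|\Delta\|_F/\sqrt p\lesssim\delta/\Lambda$. The symmetry of the neurons and Lemma~\ref{lem:conc}(ii) transfer this bound to each mean. Now apply Lemma~\ref{lem:conc}(i).

\medskip\noindent\emph{Condition (A3).} Put $\bar B=B_k-B_s$, $\zeta=X\Delta^\top/\sqrt d$ and $\mu_{ij}=\min(1,|\zeta_{ij}|)$. By (A2), $\sum_i\mu_{ij}^2\lesssim\delta^2n$ and $\sum_j\mu_{ij}^2\lesssim\delta^2m$. The derivative of $\bar B$ is
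\[
\phi''(Z_k)\odot\dot\zeta+\big(\phi''(Z_k)-\phi''(Z_s)\big)\odot\dot Z_s-\one(\dot\kappa_k-\dot\kappa_s)^\top .
\]
In a unit direction, the rows of $\dot\zeta$ have norm $\lesssim\Lambda^4\gamma$ and those of $\dot Z_s$ have norm $\lesssim\Lambda^5$. The Hessian of each coordinate of $\kappa$ has norm $\lesssim1/d$, so $\|\dot\kappa_k-\dot\kappa_s\|\lesssim\Lambda^3\gamma/\sqrt d$. Thus, for a unit vector $\lambda\in\R^m$, the gradient of $(\bar B\lambda)_i$ has norm
\begin{equation}\label{eq:row}
\lesssim\Lambda^5\Big(\gamma+\Big(\sum_j\lambda_j^2\mu_{ij}^2\Big)^{1/2}\Big).
\end{equation}
Summing cubes, the Gaussian size of $\bar B\lambda$ in $\ell_3$ is $\lesssim\Lambda^5\gamma n^{1/3}$.

By Lemma~\ref{lem:split}, for unit $v$ we have $\|Xv\|_3\lesssim n^{1/3}+\sqrt d$ and $\|\mu_{\cdot j}\odot Xv\|_3\lesssim\delta^{1/3}n^{1/3}+\sqrt d$. Apply these bounds column by column to the terms containing $\dot\Delta$ or $\dot W_s$, and bound the terms containing $\dot X$ in Frobenius norm. This gives $\ell\lesssim\Lambda^5(1+\gamma n^{1/3}/\sqrt d)$. A net over $\lambda$ adds $C\ell\sqrt m$ to the Gaussian size. As $m\le d$, the Gaussian size of $\bar B$ in the norm $\|\cdot\|_{2\to3}$ is $\lesssim\Lambda^5(\gamma n^{1/3}+\sqrt m)$.

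By the symmetry of the neurons, the rows of $\E\chi\bar B$ lie in the span of $\one$ and $a$. For unit $\lambda$ in this span, $\lambda_j^2\le2/m$, so \eqref{eq:row} is $\lesssim\Lambda^5\gamma$. By Lemma~\ref{lem:chain}, the average row of $\bar B$ has norm $\lesssim\delta'/\eps\lesssim\Lambda^2\gamma$. Lemma~\ref{lem:conc}(ii) then shows that every row of $\E\chi\bar B$ has norm $\lesssim\Lambda^5\gamma$. With the required probability,
\[
\|\bar B\|_{2\to3}\lesssim\Lambda^5(\gamma n^{1/3}+\sqrt m)\le(\Lambda^5\eps^{2/3}+\omega)\gamma p^{1/3}.
\]

\medskip\noindent\emph{Condition (A4).} Lemma~\ref{lem:smooth} and \eqref{eq:sensW} give $\ell=\omega$. On the event of Proposition~\ref{prop:R}, the weak forms of (A1)--(A3) yield
\begin{equation}\label{eq:sharp}
\|R_k-R_s\|\lesssim\Lambda^2\eps\gamma+\eps^{1/3}\gamma+\eps\Lambda^5\gamma\lesssim\eps^{1/3}\gamma .
\end{equation}

\medskip\noindent\emph{Condition (A5).} Again $\ell=\omega$. As for (A2), it suffices to show that the average over $i$ is $\lesssim\Lambda^2\gamma$. Let $\bar\kappa=\int_0^1\kappa(W_s+t\Delta)\,dt$ and $\bar g=\Delta^\top\diag(a)\bar\kappa/\sqrt p$. Then
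\[
N(x,W_k)-N(x,W_s)=\langle\bar g,x\rangle+\frac1{\sqrt p}\int_0^1b_{W_s+t\Delta}(x)^\top\diag(a)\Delta x\,dt .
\]
By Lemma~\ref{lem:psi1}, the last term has standard deviation $\lesssim\Lambda^5\eps\gamma$ under $\nu$. The empirical average of $x$ times the left side is $X^\top(r_k-r_s)/n$, which has norm $\lesssim\gamma$. By Lemma~\ref{lem:chain}, applied to each neuron, this differs from the average under $\nu$ by $O(\sqrt m\,\delta'\sqrt{d/n})=O(\Lambda^2\gamma)$. Since the covariance of $\nu$ is at least $I/K$, we conclude that $\|\bar g\|\lesssim\Lambda^2\gamma$.

Next,
\begin{multline*}
G_i(W_k)-G_i(W_s)=\bar g+\frac{W_k^\top\diag(a)}{\sqrt p}\Big(\phi'\Big(\frac{W_kx_i}{\sqrt d}\Big)-\phi'\Big(\frac{W_sx_i}{\sqrt d}\Big)\Big)\\
+\frac{\Delta^\top\diag(a)}{\sqrt p}(\kappa_s-\bar\kappa)+\frac{\Delta^\top\diag(a)}{\sqrt p}\,b_{W_s}(x_i).
\end{multline*}
The second and third terms have norm $\lesssim\Lambda^5\delta$ by (A1) and (A2). The average norm of the fourth is at most $\|\Delta\|_F\|B_s\|/\sqrt{np}\lesssim\eps^{1/3}\gamma$, because $\|B_s\|\le n^{1/6}\|B_s\|_{2\to3}$.\medskip\noindent\emph{Condition (B1).} By \eqref{eq:sensr}, each entry of $r_k$ has $\ell\lesssim\Lambda^3$. The average entry is bounded, so Lemma~\ref{lem:conc}(ii) shows that each mean is $O(\Lambda^3)$. Hence $\|r_k\|_\infty\lesssim\Lambda^3\log d$. In $\ell_{12}$, the mean and the Gaussian size are $\lesssim\Lambda^3n^{1/12}$, and interpolating in \eqref{eq:sensr} gives $\ell\lesssim\Lambda^3(n/d)^{1/12}$.

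\medskip\noindent\emph{Condition (B2).} Write $u=Qr_k$. We apply Lemma~\ref{lem:conc} to $Y(\alpha,v)=\sum_iu_i\psi_{\alpha,v}(x_i)$, with the supremum norm over a finite $d^{-100}$-net of the index set. Its derivative is
\[
\dot Y(\alpha,v)=\sum_i\dot u_i\psi_{\alpha,v}(x_i)+\sum_iu_i\langle\nabla\psi_{\alpha,v}(x_i),\dot x_i\rangle .
\]
By \eqref{eq:S1}, $\|\dot Q\|\lesssim n^{-1/2}$, so \eqref{eq:sensr} gives $\|\dot u\|\lesssim\Lambda^3\gamma$. The vector $\nabla\psi_{\alpha,v}(x)$ is a combination of $\alpha$ and $v$ with coefficients $O(\log^2d)$. Hence $Y$ has local Lipschitz constant $\lesssim\Lambda^5\sqrt n\log^2d$, and $h(u)$ has $\ell=\omega$.

Apply Lemma~\ref{lem:split} to the linear part of $Pr_k$. Together with \eqref{eq:r6}, this gives $u=u^\flat+u^\sharp$, where $\|u^\flat\|_6\lesssim\Lambda^4\gamma n^{1/6}$, and $u^\sharp$ has norm $\lesssim\sqrt d$ and support $T$ of size at most $d$. Since $\E\|\dot X_T\|\lesssim\sqrt d$, the part $u^\sharp$ contributes $O(\Lambda^5d\log^2d)=\omega\sqrt{nd}$ to the Gaussian size.

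For the rest, take two indices $(\alpha,v)$ and $(\alpha',v')$ at distance $t$, with functions $\psi$ and $\psi'$. Put
\begin{align*}
\xi_i&=1+\min(|\langle v,x_i\rangle|,2\log d)+\min(|\langle v',x_i\rangle|,2\log d),\\
\mu_i&=\min\big(1,\ t+|\langle\alpha-\alpha',x_i\rangle|+|\langle v-v',x_i\rangle|\big).
\end{align*}
The bounds on $\phi''$, $\phi'''$ and $\phi''''$ give
\[
|\psi(x_i)-\psi'(x_i)|+\|\nabla\psi(x_i)-\nabla\psi'(x_i)\|\lesssim\Lambda^5\xi_i^2\mu_i .
\]
The $\ell_3$ norm of $(\xi_i^2\mu_i)_i$ is at most $\|\xi\|_{12}^2\|\mu\|_6\lesssim n^{1/6}(nt^2)^{1/6}$. By H\"older's inequality, the increments of the remaining Gaussian process have standard deviation $\lesssim\Lambda^9\gamma\sqrt n\,t^{1/3}$. The process vanishes at $v=0$, and its index set has radius $O(\Lambda^5)$ in $\R^{2d}$. By Dudley's bound, the Gaussian size of $Y$ is $\lesssim\Lambda^{11}\gamma\sqrt{nd}$.

It remains to bound $\E\chi Y$. In case (a), $\psi_{\alpha,v}$ is odd, so the symmetry $O=-I$ gives $\E\chi Y=0$. For balanced labels, symmetry 4 followed by a permutation of the samples restores $y$ and negates $Y$, so again $\E\chi Y=0$.

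In the remaining case, $\nu$ is rotation invariant and $Q\one=0$. By symmetry 3, we may replace $\psi_{\alpha,v}(x_i)$ in the mean by its average $\bar\psi(\|x_i\|)$ over the sphere of radius $\|x_i\|$. For radii $\rho$ of order $\sqrt d$, the quantity $\rho\,\bar\psi'(\rho)$ is the spherical average of $\langle x,\nabla\psi_{\alpha,v}(x)\rangle$, which is $O(\Lambda^5)$. Subtract the constant $\bar\psi(\tau\sqrt d)$ and use \eqref{eq:S1}. Since $n\le d^2$,
\[
|\E\chi Y(\alpha,v)|\lesssim\gamma\sqrt n\cdot\Lambda^5\sqrt{n/d}\le\Lambda^5\gamma\sqrt{nd}.
\]
In all cases $h(Qr_k)\lesssim\Lambda^{11}\eps\gamma+\omega$ with the required probability.
\end{proof}

\subsection{Proof of the Convergence Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The list has $O(n\log^2d)$ inequalities. Let $\mathcal A_j\subset\mathcal S\times[-1,1]^n$ be the set on which the first $j$ of them hold. We prove by induction on $j$ that, for every $y$,
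\begin{equation}\label{eq:induct}
\Prob\big((X,W_0,y)\notin\mathcal A_j\big)\le\Prob(\mathcal S^c)+j\,d^Ce^{-\log^2d}.
\end{equation}
The case $j=0$ is trivial. Assume \eqref{eq:induct} for $j$, and let $\mathcal U$ be the set of triples at distance less than $\log^3d$ from $\mathcal A_j$.

The first $j$ inequalities hold weakly on $\mathcal U$. Indeed, suppose that the first $i-1$ do, where $i\le j$. By Proposition~\ref{prop:step}, the ratio in the $i$-th inequality is locally $\omega$-Lipschitz on $\mathcal U$, and it is at most $1$ on $\mathcal A_j$. Every point of $\mathcal U$ is joined to $\mathcal A_j$ by a segment in $\mathcal U$ of length less than $\log^3d$. So the ratio is at most $2$ on $\mathcal U$.

Let $\chi$ be the piecewise linear function of the distance to $\mathcal A_j$ that equals $1$ up to $\frac13\log^3d$ and vanishes from $\frac23\log^3d$ on. It is invariant under the four symmetries. For every $y$, the corresponding section of $\mathcal A_j$ has probability at least $1/2$, so isoperimetry shows that $\chi$ is a cutoff for $\mathcal U$. Proposition~\ref{prop:step}, applied to inequality $j+1$, completes the induction.

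With probability at least $1-e^{-c\log^2d}$, therefore, all the conditions hold, and so does the event of Proposition~\ref{prop:R} for each window. Sum \eqref{eq:sharp} over the windows and add the bound on $L_k-L_0$ from the proof of Lemma~\ref{lem:sens}. For $k\le k_*$ we obtain
\begin{equation}\label{eq:final}
\|(J_k-J_0)^\top u\|\lesssim\eps^{1/3}|u|_*\lesssim\eps^{1/3}\|J_0^\top u\| .
\end{equation}

At step $k_*$ we have $\|r_{k_*}\|\le d^{-200}$. On the ball of radius $d^{-100}$ around $W_{k_*}$, Lemma~\ref{lem:smooth} shows that $J$ differs from $J_{k_*}$ by less than $\eps$. So \eqref{eq:final} holds on this ball with a larger constant. By induction, Lemma~\ref{lem:descent} applies at every later step and the iterates stay in the ball.

Lemma~\ref{lem:descent} now gives (i) and (ii). By \eqref{eq:sum}, $\|\nabla_xN(x,W_*)\|\lesssim\|W_*\|/\sqrt d\lesssim\Lambda^4$, which is (iii). Finally, (iv) follows from \eqref{eq:S3} and \eqref{eq:final}.
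\end{proof}

\section{Multilayer Perceptron}\label{app:mlp}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
It suffices to prove the following. If $h\in\R^m$ has a $K$-regular law and $U$ is an $m\times m$ standard Gaussian matrix, then with probability $1-O(m^{-1/2})$ over $U$, the law of $\tanh(Uh/\sqrt m)$ is $K'$-regular, where $K'$ depends only on $K$. We then apply this $D$ times, condition on $U^1,\dots,U^D$, and use Theorem~\ref{thm:main} in case (a).

The map $h\mapsto\tanh(Uh/\sqrt m)$ is odd, and it is $3$-Lipschitz when $\|U\|\le3\sqrt m$. So only the lower bound on the covariance $\Sigma$ of its image needs proof.

Let $\tau^2=\E\|h\|^2/m$ and $g\sim\mathcal N(0,1)$. Since $\tanh(\tau\,\cdot)$ is not a polynomial, there is a smooth compactly supported $\vartheta$ with $\E\vartheta(g)g^j=0$ for $j\le4$ and $\E\vartheta(g)\tanh(\tau g)\ge1$. The range of $\tau$ is compact, so $\vartheta$ can be taken from a finite set depending only on $K$. Let $u_j$ be the rows of $U$, put $\hat h=h/\|h\|$ (an arbitrary unit vector if $h=0$), and define
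\[
\Psi_{jk}=\E_h\tanh\big(\langle u_j,h\rangle/\sqrt m\big)\,\vartheta(\langle u_k,\hat h\rangle),\qquad\Xi_{jk}=\E_h\vartheta(\langle u_j,\hat h\rangle)\,\vartheta(\langle u_k,\hat h\rangle).
\]

Let $h'$ be an independent copy of $h$. The Hermite expansion of $\vartheta$ gives
\[
\big|\E_u\vartheta(\langle u,\hat h\rangle)\vartheta(\langle u,\hat h'\rangle)\big|\lesssim|\langle\hat h,\hat h'\rangle|^5 .
\]
For $j\ne k$, the independence of $u_j$ and $u_k$ therefore yields
\[
\E_U(\Psi_{jk}^2+\Xi_{jk}^2)\lesssim\E|\langle\hat h,\hat h'\rangle|^5\lesssim m^{-5/2}.
\]
With probability $1-O(m^{-1/2})$, the off-diagonal parts of $\Psi$ and $\Xi$ have Frobenius norm at most $1/4$.

The entries $\Xi_{jj}$ are bounded. The second moment matrices of $h/\sqrt m$ and $\hat h$ have norm $\lesssim1/m$, so $\Psi_{jj}$ is a $C/\sqrt m$-Lipschitz function of $u_j$. Its mean is at least $1-o(1)$. Hence all $\Psi_{jj}\ge3/4$, except with exponentially small probability. For every unit vector $\lambda$, the Cauchy-Schwarz inequality now gives
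\[
\tfrac14\le(\lambda^\top\Psi\lambda)^2\le(\lambda^\top\Sigma\lambda)(\lambda^\top\Xi\lambda)\lesssim\lambda^\top\Sigma\lambda .\qedhere
\]
\end{proof}

\end{document}
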